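\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{lmm}{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\dir}{\operatorname{dir}}
\newcommand{\vol}{\operatorname{vol}}
\allowdisplaybreaks

\begin{document}
\title{On Vector Field Reconstruction from Noisy Hyperbolic ODE:\\ Phase Portraits Beyond the Parametric Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the reconstruction of a $C^\beta$ vector field $f$ from $n$ trajectories of $y'=f(y)$, observed in Gaussian noise of fixed variance over a time of order $\ln n$. The state space is a known compact $d$-dimensional submanifold of $\R^D$. The initial values are random, exactly observed, and have a density bounded from below on it. Consider smooth fields whose trajectories all converge to one chaotic, transitive, hyperbolic attractor. We prove that near a generic such field, and for large $\beta$, $O(\ln^2 n)$ observations per trajectory determine the direction field $f/\|f\|$ with uniform error $n^{-(\beta-\theta\sqrt\beta)/d}$, where $\theta$ does not depend on $\beta$. With these data, no estimator improves on $n^{-\beta/d}$. The minimax exponent is therefore not capped by $1/2$: as $\beta$ grows, it is equivalent to the exponent for $n$ noiseless evaluations of $f$. Sensitivity to initial conditions reveals the unstable components of $f$, and the irregularity of the stable foliation reveals the stable ones. The speed $\|f\|$ never benefits from this effect. For transitive Anosov flows in dimension three, the fast rates hold if and only if the weak stable bundle is not smooth. The estimator solves a nonconvex problem, and we make no computational claim.
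\end{abstract}

\section*{Introduction}
Many experiments on deterministic systems take the same form: the system is prepared in a known state, left to evolve, and measured with error. When it obeys an autonomous Ordinary Differential Equation (ODE)
\begin{equation}\label{eq:ODE}
y'=f(y),
\end{equation}
how accurately can $f$ be recovered, and what is gained by letting each experiment run longer?

The minimax theory of this problem is recent. For $C^\beta$ fields in dimension $d$ and $N$ observations in total, \cite{Schotz} and \cite{SchotzSiebel} obtain the rate $N^{-\beta/(2\beta+2+d)}$, both for many short trajectories and for a few long ones that cover the domain. \cite{Henneuse} introduces a model with $n$ random initial values on a set of dimension $b$, and $m$ observations per trajectory on a fixed interval $[0,T]$. For Lipschitz fields, he shows that the rate is $\max((nm)^{-1/(5+b)},n^{-1/b},1/m)$ up to logarithms, whatever the ambient dimension, and he asks what additional smoothness brings. None of these rates is faster than the inverse square root of the number of observations. The much smaller error $n^{-\beta/d}$ is known for \emph{noiseless} data, for instance as the spatial term in the trajectory experiment of \cite{Yi}.

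In the analysis of \cite{Henneuse}, the horizon is a cost, paid through Gr\"onwall factors that are exponential in $T$. We show that in the same observation model, exponential instability can remove almost all the effect of the noise.

That chaos can make initial states and finite-dimensional parameters very accurately estimable is an old idea \citep{Berliner,Kay,Merhav}. For hyperbolic systems, there are also rigorous results on denoising \citep{Lalley} and on the consistency of maximum likelihood \citep{McGoff}. A nonparametric version meets a basic obstacle. The flow amplifies an error on $f$ only if that error has an unstable component. An error along the stable directions is forgotten, and a nonparametric class seems to contain many such errors.

The point of this paper is that it usually does not. The difference of two candidate fields is smooth, whereas the stable directions typically form a non-smooth bundle. A smooth error cannot stay inside that bundle, so part of it is always amplified. The irregularity of invariant bundles goes back to \cite{Anosov}; see also \cite{HurderKatok} and \cite{Hasselblatt}. Alternatives between smoothness and uniform irregularity appear in \cite{TsujiiZhang}, \cite{EPZ} and \cite{XuZhang}, and related regularity and rigidity questions are studied by \cite{LefeuvrePotrie} and \cite{Gogolev}. Here this irregularity becomes a source of statistical information.\\\\
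\textbf{Contributions.} We work on a known compact $d$-dimensional state space, with fields that do not vanish and exactly observed initial values.
\begin{itemize}
\item Suppose that the initial values have a density bounded from below. Under a uniform expansion condition and a roughness condition on the flow, and for large $\beta$, we estimate $f/\|f\|$ at the rate $n^{-(\beta-\theta\sqrt\beta)/d}$, with $T\simeq\ln n$ and $m\simeq\ln^2n$. The bound is uniform over a neighborhood in the smoothness class, and the estimator does not need to know this neighborhood.
\item We prove the lower bound $n^{-\beta/d}$ in that regime. We also show that the parametric rate cannot be beaten if $T=o(\ln n)$, if the initial values avoid an open set, or if the target is the speed $\|f\|$.
\item We show that the fast rates hold on an open and dense set of smooth fields with a chaotic transitive hyperbolic attractor, for any stable and unstable dimensions. For transitive Anosov flows in dimension three, we identify the exceptions exactly.
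\end{itemize}
\textbf{Organization.} Section \ref{sec:framework} gives the framework and the estimator, and Section \ref{sec:main} the general results. Section \ref{sec:geom} specializes them to hyperbolic attractors, and Section \ref{sec:illus} gives two examples. The proofs are in the Appendix.

\section{Framework and method}\label{sec:framework}
\subsection{Framework}
\textbf{Assumption on the vector field.} Let $\M\subset\R^D$ be a known compact connected smooth submanifold of dimension $d\geq2$, with or without boundary. It may be a trapping region, or a constraint manifold with $d\ll D$. Throughout, smooth means $C^\infty$. The fields $f$ in (\ref{eq:ODE}) are tangent to $\M$ and point strictly inward along its boundary, so that the flow $\phi^t=\phi_f^t:\M\to\M$ is defined for $t\geq0$. For an integer $\beta\geq1$, let $\mathcal H(\beta,L)$ be the set of such fields with $\|f\|_{C^\beta}\leq L$.\\\\
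\textbf{Assumptions on the dynamics.} Let $H$ be a continuous subbundle of $T\M$, of codimension $p\geq1$, such that $\dd\phi^t(x)H_x=H_{\phi^t(x)}$. Let $\pi_x$ be the orthogonal projection of $\R^D$ onto $T_x\M\cap H_x^\perp$. The flow induces linear maps $B_x^t$ between these spaces, defined by
\[
\pi_{\phi^t(x)}\,\dd\phi^t(x)=B_x^t\,\pi_x\quad\text{on }T_x\M .
\]
We write $\mm(B)=\|B^{-1}\|^{-1}$, and we omit base points when they are clear. We call $f$ \emph{dominated} if it does not vanish and there are such a bundle $H$ and constants $K_0,\lambda>0$ with
\begin{equation}\label{eq:dom}
\mm(B_x^t)\geq K_0^{-1}e^{\lambda t}\max\left(1,\|\dd\phi^t(x)|_{H_x}\|\right)\qquad\text{for all }x\in\M,\ t\geq0 .
\end{equation}
Since $\pi f$ is bounded and invariant under $B^t$, we then have $f(x)\in H_x$. The main example is a hyperbolic attractor, for which $H$ is tangent to the weak stable leaves. Partially hyperbolic flows are also allowed.

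We use two standard consequences of the graph transform \citep{HPS}. First, (\ref{eq:dom}) persists under $C^1$-small perturbations, with locally uniform constants, and $H$ depends continuously on $(f,x)$. Second, over $\Lambda=\bigcap_{t\geq0}\phi^t(\M)$, the bundle $H$ has a unique continuous invariant complement $E^u$. An \emph{unstable disc} is a $p$-dimensional disc contained in $\Lambda$ and tangent to $E^u$.

We call a dominated field \emph{rough} if, for some finite $k$, no $C^k$ unstable disc carries a $C^k$ field $v$ with $v(x)\in H_x\setminus\R f(x)$ at every point. This is a purely qualitative condition: along unstable discs, the only regular direction in $H$ is the direction of the flow.\\\\
\textbf{Assumption on the initial values sampling.} Let $\mathcal P(a)$ be the set of probability measures $\mu$ on $\M$ with $\mu\geq a\vol$, where $a>0$. Up to the value of $a$, these are the $(a,d)$-standard measures of \cite{Henneuse} with support $\M$. Their envelope of trajectories is $\M$ itself.\\\\
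\textbf{Regression settings.} We observe independent $X_1,\dots,X_n$ with law $\mu$, and
\[
Y_{i,j}=\phi_f^{t_j}(X_i)+\sigma\varepsilon_{i,j},\qquad t_j=jT/m,\quad 1\leq i\leq n,\ 1\leq j\leq m .
\]
Here $\sigma>0$, and the $\varepsilon_{i,j}$ are independent standard Gaussian vectors of $\R^D$, independent of the $X_i$.\\\\
\textbf{Goal.} We estimate the direction field $\dir f=f/\|f\|$ in the uniform norm on $\M$, with the convention $\dir 0=0$. It determines the phase portrait, that is, all the orbits as oriented curves, and hence all the Poincar\'e maps. It determines $f$ itself when the speed, or one nonvanishing component of $f$, is known.

\subsection{Estimator}
The estimator has two steps.
\begin{itemize}
\item \textbf{Step 1 (Residual averaging):} for a candidate $g\in\mathcal H(\beta,L)$, solve the ODE from each $X_i$ over the whole horizon, and set
\[
\mathcal R(g)=\max_{1\leq i\leq n}\ \max_{I}\ \Big\|\frac Tm\sum_{t_j\in I}\big(Y_{i,j}-\phi_g^{t_j}(X_i)\big)\Big\|,
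\]
where $I$ ranges over the subintervals of $[0,T]$ of length at most one.
\item \textbf{Step 2 (Vector field reconstruction):} choose $\hat f\in\mathcal H(\beta,L)$ with $\mathcal R(\hat f)\leq\inf_g\mathcal R(g)+1/n$. For measurability, take the first such element of a fixed sequence that is dense for the uniform norm.
\end{itemize}
\textbf{Remark 1.} The procedure uses only $\M$, $\beta$ and $L$. It has no bandwidth, and it does not estimate $H$ or $\Lambda$. The proof uses the noisy data only to locate the trajectories within a small \emph{fixed} distance. All further accuracy comes from the dynamics.

\section{Main Results}\label{sec:main}
\begin{thm}\label{thm:upper}
Let $f_0$ be smooth, dominated and rough. There are an integer $k$, a $C^{k+1}$-open neighborhood $\U$ of $f_0$ and $\theta>0$ with the following property. For every integer $\beta\geq\theta^2$ and all $L,a>0$, there is $C_1$ such that, if $n\geq2$,
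\begin{equation}\label{eq:design}
T\geq C_1\ln n\qquad\text{and}\qquad m\geq C_1(1+\sigma^2)\,T\ln(nm),
\end{equation}
then
\[
\sup_{\substack{f\in\U\cap\mathcal H(\beta,L)\\ \mu\in\mathcal P(a)}}\mathbb E\left[\|\dir\hat f-\dir f\|_\infty\right]\leq C_1\,n^{-\frac{\beta-\theta\sqrt\beta}{d}} .
\]
The neighborhood $\U$ and the constant $\theta$ depend only on $\M$ and $f_0$.
\end{thm}
For fixed $\sigma$, condition (\ref{eq:design}) holds with $T\simeq\ln n$ and $m\simeq\ln^2n$, so that there are $O(n\ln^2n)$ observations in total. The exponent exceeds $1/2$ for large $\beta$, and it tends to infinity with $\beta$.

For a set $\mathcal V$ of fields and a given $\mu$, write
\[
\mathfrak R(\mathcal V)=\inf_{\hat v}\sup_{f\in\mathcal V}\mathbb E\left[\|\hat v-\dir f\|_\infty\right],\qquad \gamma=\frac{\beta}{2\beta+2+d}<\frac12,
\]
where the infimum is over all estimators.

\begin{thm}\label{thm:lower}
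Let $f_0$ be a smooth nonvanishing field, $\mathcal V$ a $C^\beta$-neighborhood of $f_0$, and $\mu$ any probability measure on $\M$. There are $c,\omega>0$, independent of $n$, $m$ and $T$, such that:
\begin{enumerate}
\item[(i)] $\mathfrak R(\mathcal V)\geq c\min\left(n^{-\beta/d},(nm)^{-\gamma}\right)$;
\item[(ii)] $\mathfrak R(\mathcal V)\geq c\,(nm\,e^{2\omega T})^{-\gamma}$;
\item[(iii)] $\mathfrak R(\mathcal V)\geq c\,(nm)^{-\gamma}$ if $\operatorname{supp}\mu\neq\M$, or if some nonempty open set $O\subset\M$ carries a smooth tangent field $w$, nowhere parallel to $f_0$, with $\sup_{t\geq0,\,x\in O}\|\dd\phi_{f_0}^t(x)w(x)\|<\infty$;
\item[(iv)] the minimax risk over $\mathcal V$ for estimating the speed $x\mapsto\|f(x)\|$ in the uniform norm is at least $c\,(nm)^{-\gamma}$.
\end{enumerate}
\end{thm}

For fields as in Theorem \ref{thm:upper}, the two theorems separate two regimes:
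\begin{itemize}
\item a ``short-horizon'' regime, $T=o(\ln n)$. By (ii), the risk is at least $(nm)^{-\gamma}n^{-o(1)}$, which is the usual nonparametric barrier;
\item a ``long-horizon'' regime, described by (\ref{eq:design}). As long as $m\leq n^{(2\beta+2)/d}$, the risk lies between constant multiples of $n^{-\beta/d}$ and $n^{-(\beta-\theta\sqrt\beta)/d}$. To first order in $\beta$, only the spacing of the initial values matters.
\end{itemize}
Assertions (iii) and (iv) hold for every horizon. They explain why Theorem \ref{thm:upper} needs full support and a roughness condition, and why it concerns the direction field.\\\\
\textbf{Remark 2.} There is no conflict with the lower bounds of \cite{SchotzSiebel} and \cite{Henneuse}, which are worst cases over a whole smoothness ball. Nor is Theorem \ref{thm:upper} a superefficiency at isolated points, since $\U$ is a fixed open set.\\\\
\textbf{Remark 3.} The initial values are needed only to finite precision. Moving each of them within $\M$ by at most $e^{-CT}/n$, with $C$ large, changes $\mathcal R$ by at most $1/n$ uniformly on $\mathcal H(\beta,L)$. This does not affect the proof. When $T\simeq\ln n$, it suffices to record $O(\ln n)$ digits.

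\section{Geometric corollaries}\label{sec:geom}
The set $\Lambda$ is \emph{hyperbolic} if there is a continuous invariant splitting $T_\Lambda\M=E^s\oplus\R f\oplus E^u$, where $E^s$ is uniformly contracted and $E^u$ is uniformly expanded. It is \emph{transitive} if it contains a dense forward orbit. Let $\mathcal A$ be the set of smooth nonvanishing fields for which $\Lambda$ is hyperbolic and transitive, with $\dim E^u\geq1$. These are the uniformly chaotic attractors. When $\M$ has no boundary, they are the transitive Anosov flows.

The set $\mathcal A$ is $C^1$-open among smooth fields. Its members are dominated, with $H$ the weak stable bundle, which consists of the vectors whose forward images stay bounded \citep[see][]{FisherHasselblatt}.

\begin{crl}\label{crl:generic}
The conclusion of Theorem \ref{thm:upper} holds for every $f_0$ in an open and dense subset of $\mathcal A$, for the $C^\infty$ topology. For such $f_0$, let $\beta\geq\theta^2$, $L>\|f_0\|_{C^\beta}$ and $\mu\in\mathcal P(a)$. With $T\simeq\ln n$ and $m\simeq\ln^2n$ satisfying (\ref{eq:design}),
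\[
n^{-\frac\beta d}\ \lesssim\ \mathfrak R\big(\U\cap\mathcal H(\beta,L)\big)\ \lesssim\ n^{-\frac{\beta-\theta\sqrt\beta}{d}} .
\]
\end{crl}
In particular, a single unstable direction generically reveals all $d-1$ components of the direction field, although $d-2$ directions are contracted. For Anosov flows in dimension three, genericity can be replaced by an exact criterion.

\begin{crl}\label{crl:dichotomy}
Let $\M$ be a three-dimensional manifold without boundary, and let $f_0\in\mathcal A$.
\begin{enumerate}
\item[(i)] If the weak stable bundle of $f_0$ is not smooth, the conclusion of Theorem \ref{thm:upper} holds.
\item[(ii)] If it is smooth, then $\mathfrak R(\mathcal V)\gtrsim(nm)^{-\gamma}$ for every $\beta$, every $C^\beta$-neighborhood $\mathcal V$ of $f_0$ and every $\mu$, uniformly in $T$.
\end{enumerate}
\end{crl}

\section{Illustrations}\label{sec:illus}
\textbf{Free motion on a curved surface.} Let $f_0$ generate the geodesic flow of a smooth closed connected surface of negative curvature, and let $\M$ be an embedding of its unit tangent bundle. This is a transitive Anosov flow. Its weak stable bundle is smooth if and only if the curvature is constant \citep{Ghys,HurderKatok}. By Corollary \ref{crl:dichotomy}, if the curvature is not constant, the phase portraits of nearby, sufficiently smooth fields can be estimated at any prescribed polynomial rate. If it is constant, no smoothness and no horizon allow the rate $(nm)^{-1/2}$.\\\\
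\textbf{Periodically forced systems.} An equation $y'=b(s,y)$ that is periodic in the time $s$ becomes autonomous with the field $f=(1,b)$. Its direction determines $b$. Thus, when such a field is dominated and rough on a trapping region, Theorem \ref{thm:upper} recovers the entire right-hand side at the fast rate.

\section{Conclusion and perspectives}
For generic uniformly chaotic flows with well-spread known initial values, a logarithmic horizon changes the nature of vector field reconstruction. To first order in the smoothness, a noisy trajectory is worth one exact evaluation of the direction field.

Several questions remain. We do not know whether the loss $\theta\sqrt\beta$ can be reduced to a constant, and we give no numerical value for $\theta$. We do not treat an unknown state space, or attractors that contain equilibria, such as the Lorenz attractor. Finally, the criterion $\mathcal R$ is highly nonconvex. It would be valuable to know whether increasing the horizon gradually leads to a polynomial-time algorithm.

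\appendix
\section{Proof of Theorem \ref{thm:upper} and Corollary \ref{crl:generic}}\label{app:upper}
The integer $k$ and the neighborhood $\U$ are chosen in Appendix \ref{app:lemmas}. We fix $\beta\geq k+2$ and $f\in\U\cap\mathcal H(\beta,L)$. The objects $\phi$, $H$, $\pi$ and $B$ refer to $f$. A constant is \emph{structural} if it depends only on $\M$ and $f_0$. Other constants may also depend on $\beta$, $L$ and $a$, but never on $f$.

A field is \emph{transversal} if it is tangent to $\M$ and orthogonal to $f$. If $g\in\mathcal H(\beta,L)$ and $\|g-f\|_\infty\leq\frac12\min\|f\|$, we can write
\begin{equation}\label{eq:decomp}
g=\alpha\,(f+u),\qquad \alpha=\frac{\langle g,f\rangle}{\|f\|^2}\geq\frac12 .
\end{equation}
Here $u$ is transversal, $\|u\|_\infty\leq2\|g-f\|_\infty$, and $\|u\|_{C^\beta}\leq L'$ for a constant $L'$. Moreover $\|\dir g-\dir f\|_\infty\leq C\|u\|_\infty$.

For a bounded Borel function $u:\M\to\R^D$, define
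\[
\xi_u(x)=\int_0^\infty(B_x^t)^{-1}\,\pi u(\phi^t(x))\,dt .
\]
To first order, this is the displacement of the initial value that has the same long-term effect as adding $u$ to $f$. The map $u\mapsto\xi_u$ is linear, and $\|\xi_u\|_\infty\leq C\|u\|_\infty$ by (\ref{eq:dom}).

Cover $\M$ by finitely many smoothly embedded copies of $[0,1]^d$, which we call charts. For dyadic $h$, the \emph{$h$-cells} are the images of the dyadic subcubes of side $h$. There are $O(h^{-d})$ of them, with bounded overlap. For a cell $Q$, we write $u_Q=\sup_Q\|u\|$.

The next two lemmas are proved in Appendix \ref{app:lemmas}. The first uses only domination. It says that a value of $\xi_u$ much smaller than $\|u\|_\infty$ already separates two trajectories.

\begin{lmm}\label{lmm:separation}
There are a structural $\kappa>0$ and constants $\delta_0,\eta_0,C>0$ with the following property. Let $g$ and $u$ be as in (\ref{eq:decomp}), with $0<\delta=\|u\|_\infty\leq\delta_0$. If $\|\xi_u(x)\|\geq\delta^{1+\kappa}$, then $\|\phi_g^t(x)-\phi^t(x)\|>\eta_0$ for some $t\leq C\ln(1/\delta)$.
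\end{lmm}

The second uses roughness. Its essential feature is that $A$ does not depend on $\beta$.

\begin{lmm}\label{lmm:volume}
There are a structural integer $A\geq1$ and a constant $h_0>0$ with the following property. Let $u$ be transversal with $\|u\|_{C^\beta}\leq L'$. If $h\leq h_0$ and $Q$ is an $h$-cell with $u_Q\geq h^\beta$, then
\[
\vol\left\{x\in Q:\ \|\xi_u(x)\|\geq h^Au_Q\right\}\geq h^{d+A/\beta}.
\]
\end{lmm}

We now show that the sample finds these sets, simultaneously for all $u$. The difficulty is that $\xi_u$ depends on $u$ nonlocally. We therefore look for a level at which the number of cells needed to describe $u$ is not much larger than the number of cells where $u$ is visible. Set
\[
q=\lceil\sqrt\beta\rceil,\qquad \beta'=\beta-(A+1)q,\qquad A'=A+d+2,\qquad h_n=n^{-1/(d+(A'+1)/q)} .
\]
We assume that $\beta$ is large enough for $(A+1)q<\kappa\beta'$ to hold. This threshold is structural.

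\begin{lmm}\label{lmm:sampling}
There is $h_1>0$ such that the following holds with probability at least $1-Cn^{-\beta}$. For every dyadic $h\in[h_n,h_1]$, and every transversal $u$ with $\|u\|_{C^\beta}\leq L'$ and $h^{\beta'}\leq\|u\|_\infty\leq1$,
\[
\max_{1\leq i\leq n}\|\xi_u(X_i)\|\geq h^{(A+1)q}\|u\|_\infty .
\]
\end{lmm}

\begin{proof}
For $N\geq1$, let $\mathcal W_{h,N}$ be the following finite set of functions $\M\to\R^D$. Select $N$ of the $h$-cells. On each of them, choose a polynomial of degree less than $\beta$ in the chart coordinates, with coefficients in $h^\beta\mathbb Z\cap[-C,C]$. At a point $x$, use the polynomial of the first selected cell containing $x$, and the value $0$ if there is none. Then $\ln|\mathcal W_{h,N}|\leq CN\ln(1/h)$.

Consider all the sets $\{\|\xi_{\tilde u}\|\geq s\}$, with $\tilde u\in\mathcal W_{h,N}$ and dyadic $s\in[h^\beta,1]$, whose volume is at least $Nh^{d+A'/q}$. If $h\geq h_n$, each of them misses the sample with probability at most
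\[
\exp\big(-anNh^{d+A'/q}\big)\leq\exp\big(-aNh_n^{-1/q}\big).
\]
Since $h_n^{-1/q}$ is a positive power of $n$, a union bound over $h$, $N$, $\tilde u$ and $s$ shows that all these sets meet the sample with probability at least $1-Cn^{-\beta}$. We work on this event.

Given $u$, put $s_l=h^{(A+1)l}\|u\|_\infty$ for $0\leq l\leq q$, so that $s_l\geq h^\beta$. Let $N_l$ be the number of $h$-cells with $u_Q\geq s_l$. For small $h$ we have $1\leq N_0\leq\dots\leq N_q\leq h^{-d-1}$. Hence there is $l<q$ with $N_{l+1}\leq h^{-(d+1)/q}N_l$. By Lemma \ref{lmm:volume}, we have $\|\xi_u\|\geq h^As_l=s_{l+1}/h$ on a set of volume at least
\[
cN_lh^{d+A/\beta}\geq N_{l+1}h^{d+A'/q}.
\]
Round the Taylor polynomials of $u$ on the $N_{l+1}$ cells where $u_Q\geq s_{l+1}$. This gives $\tilde u\in\mathcal W_{h,N_{l+1}}$ with $\|u-\tilde u\|_\infty\leq Cs_{l+1}$, and thus $\|\xi_u-\xi_{\tilde u}\|_\infty\leq Cs_{l+1}$.

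Choose a dyadic $s$ between $s_{l+1}/(4h)$ and $s_{l+1}/(2h)$. For small $h$, the set $\{\|\xi_{\tilde u}\|\geq s\}$ contains $\{\|\xi_u\|\geq s_{l+1}/h\}$, so it contains some $X_i$. At that point, $\|\xi_u(X_i)\|\geq s-Cs_{l+1}\geq s_{l+1}\geq s_q$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:upper}.} The loss is at most $2$. We may therefore take $n$ large and discard events of probability $O(n^{-\beta})$. Let $\eta\leq\eta_0$ be a small constant, chosen below.

The criterion $\mathcal R(f)$ is the largest norm among at most $nm^2$ centered Gaussian vectors, each with covariance at most $2\sigma^2(T/m)I_D$. Thus $\mathcal R(f)\leq C\sigma\sqrt{T\ln(nm)/m}$ with probability at least $1-n^{-\beta}$. The function $t\mapsto\phi_{\hat f}^t(X_i)-\phi^t(X_i)$ is $2L$-Lipschitz. We compare it with its average over the grid points of an interval of length $\tau$, where $2T/m\leq\tau\leq1$. This gives
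\[
\max_i\sup_{t\leq T}\|\phi_{\hat f}^t(X_i)-\phi^t(X_i)\|\leq2L\tau+\frac2\tau\Big(2\mathcal R(f)+\frac1n\Big).
\]
Choose $\tau$ small and then $C_1$ large in (\ref{eq:design}). We obtain
\begin{equation}\label{eq:shadow}
\max_i\sup_{t\leq T}\|\phi_{\hat f}^t(X_i)-\phi^t(X_i)\|\leq\eta .
\end{equation}
A Taylor expansion at $t=\sqrt\eta$ gives $\|\hat f(X_i)-f(X_i)\|\leq C\sqrt\eta$. The sample is $\sqrt\eta$-dense in $\M$ outside an event of exponentially small probability, so $\|\hat f-f\|_\infty\leq C\sqrt\eta$. Hence (\ref{eq:decomp}) applies to $g=\hat f$, with $\delta=\|u\|_\infty\leq C\sqrt\eta$.

Suppose that $\delta>(2h_n)^{\beta'}$. Choose a dyadic $h$ with $h^{\beta'}\leq\delta<(2h)^{\beta'}$. Then $h>h_n$, and $h\leq h_1$ if $\eta$ is small. Lemma \ref{lmm:sampling} gives an index $i$ with
\[
\|\xi_u(X_i)\|\geq c\,\delta^{1+(A+1)q/\beta'}\geq\delta^{1+\kappa},
\]
where the last inequality holds for small $\eta$ because $(A+1)q<\kappa\beta'$. Since $\ln(1/\delta)\leq(\beta/d)\ln n$, Lemma \ref{lmm:separation} contradicts (\ref{eq:shadow}) when $C_1$ is large.

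Therefore $\|\dir\hat f-\dir f\|_\infty\leq Ch_n^{\beta'}$. Finally,
\[
\frac{\beta'}{d+(A'+1)/q}\geq\frac1d\Big(\beta-(A+1)q-\frac{(A'+1)\beta}{q}\Big)\geq\frac{\beta-\theta\sqrt\beta}{d}
\]
for a structural $\theta$. We enlarge $\theta$ so that $\beta\geq\theta^2$ implies our conditions on $\beta$.\qed\\\\
\textbf{Proof of Corollary \ref{crl:generic}.} It suffices to show that rough fields are dense in $\mathcal A$. The union of their neighborhoods $\U$ then gives the open and dense set, and the lower bound is Theorem \ref{thm:lower}(i). As in \cite{Anosov}, we look for an obstruction to smoothness at a periodic orbit.

We use the following facts \citep{FisherHasselblatt}. For $f\in\mathcal A$, the set $\Lambda$ contains a periodic orbit $\mathcal O$ together with its unstable manifold. The stable manifold of $\mathcal O$ is dense in $\Lambda$, so by local product structure it meets every unstable disc.

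We also use the following perturbation. In a flow box where $f=(1,0)$ in coordinates $(t,y)$, add the field $\chi(t,y)(0,Ey)$. Here $E$ is a small matrix and $\chi$ is a bump function with $\int\chi(t,0)\,dt=1$. The central orbit is unchanged, and the linearized passage through the box is multiplied by $e^E$.

After one such perturbation, the eigenvalues of the return map of $\mathcal O$ satisfy no multiplicative resonance. A smooth local diffeomorphism with such a hyperbolic fixed point is smoothly conjugate to its linear part \citep{Sternberg}. There are therefore coordinates $(s,z)\in\R^p\times\R^{d-1-p}$ on a transversal $\Sigma$ in which the return map is $(Us,Sz)$, with $\|U^{-1}\|<1$ and $\|S\|<1$. After rescaling, these coordinates cover a neighborhood of $\Sigma_0=\{(s,0):\|s\|\leq1\}$. Near $\Sigma_0$, the space $H\cap T\Sigma$ is the graph of a linear map $\tau(s,z):\R^{d-1-p}\to\R^p$ that is continuous in $(s,z)$. Fix $k$ with $\|U\|\,\|S^{-1}\|\,\|U^{-1}\|^k<1$.

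\emph{A regular section forces a polynomial relation.} Suppose that some unstable disc carries a $C^k$ section of $H$ that is nowhere parallel to $f$. The disc meets the stable manifold of $\mathcal O$. Push it forward and project it to $\Sigma$ along the flow. We get a graph $z=\zeta(s)$ near $s=0$, with $\zeta$ as small as we wish, and $C^k$ maps $v_0,v_1$ such that
\[
v_0(s)=\tau(s,\zeta(s))\,v_1(s),\qquad v_1(0)\neq0 .
\]
By invariance of $H$, for large $j$ and $\|s\|\leq1$,
\[
U^jv_0(U^{-j}s)=\tau\big(s,S^j\zeta(U^{-j}s)\big)\,S^jv_1(U^{-j}s).
\]
By Taylor's formula, the pair $\big(U^jv_0(U^{-j}s),S^jv_1(U^{-j}s)\big)$ is a polynomial of degree less than $k$, up to an error $O(\|U\|^j\|U^{-1}\|^{jk})$. Its uniform norm is at least $\|S^jv_1(0)\|\geq c\|S^{-1}\|^{-j}$, which is much larger than this error. Normalize the pair and extract a convergent subsequence. We obtain a nonzero pair $(r_0,r_1)$ of polynomial maps of degree less than $k$ with
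\begin{equation}\label{eq:relation}
r_0(s)=\tau(s,0)\,r_1(s)\qquad\text{for }\|s\|\leq1 .
\end{equation}
This argument uses the linear form of the return map only near $\Sigma_0$. It therefore applies to every small perturbation of $f$ that vanishes near the closure $\mathcal K$ of the backward orbit of $\Sigma_0$.

\emph{A small perturbation excludes (\ref{eq:relation}).} Homoclinic points are dense in $\Sigma_0$, and each homoclinic orbit accumulates only on $\mathcal O$. We claim that there are finitely many homoclinic points $(s_i,0)$ on distinct orbits, and matrices $\tau_i$, such that the linear system $r_0(s_i)=\tau_ir_1(s_i)$ has only the zero solution. Indeed, as long as a nonzero solution remains, add a point on a new orbit where it does not vanish, and a matrix that it does not satisfy. This lowers the dimension of the solution space. With the points fixed, full rank amounts to the nonvanishing of a polynomial in the $\tau_i$, so it holds for a dense set of matrices.

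The forward orbit of each $(s_i,0)$ leaves $\mathcal K$, because backward orbits in $\mathcal K$ converge uniformly to $\mathcal O$. On this forward orbit choose a small flow box away from $\mathcal K$, crossed once by this orbit and not at all by the other selected orbits. Take the boxes disjoint, and perturb in each of them with a matrix $E_i$.

The space $H_x$ is determined by the linearized flow along the forward orbit of $x$. Thus, as the $E_i$ vary near $0$, the matrices $\tau(s_i,0)$ vary independently over open sets. Arbitrarily small $E_i$ therefore give full rank. This rules out (\ref{eq:relation}), and the perturbed field is rough.\qed

\section{Proof of Theorem \ref{thm:lower} and Corollary \ref{crl:dichotomy}}
We compare $f_0$ with its image under a small change of coordinates. Conjugacies are also used by \cite{SchotzSiebel} for their deterministic lower bound.

Write $\phi=\phi_{f_0}$. Take a small open set $O$ in the interior of $\M$, with coordinates in which $f_0=e_1$, and a smooth nonvanishing field $w$ near its closure. Let $\psi$ be smooth and supported in the unit ball, with $\psi(0)=0$ and $\nabla\psi(0)=e_1$. The measure
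\[
\nu=\mu+\frac1m\sum_{j=1}^m(\phi^{t_j})_*\mu
\]
has mass $2$. For small $h$, the set $O$ contains $ch^{-d}$ disjoint coordinate balls of radius $h$. One of them, $O_h$, satisfies $\nu(O_h)\leq Ch^d$. Let $x_0$ be its center.

Let $\Phi$ be the time-one map of the field $c_0h^{\beta+1}\psi((x-x_0)/h)\,w(x)$, and let $f_1=\Phi_*f_0$. Then $\|\Phi-\mathrm{id}\|_{C^{\beta+1}}\leq Cc_0$, so $f_1\in\mathcal V$ for a small fixed $c_0$. The point $x_0$ is fixed by $\Phi$, and
\[
f_1(x_0)=f_0(x_0)+c_0h^\beta\big(1+O(h^\beta)\big)w(x_0).
\]
Hence the directions at $x_0$ differ by at least $ch^\beta$ if $w$ is nowhere parallel to $f_0$. The speeds differ by at least $ch^\beta$ if $w=f_0$.

The flow of $f_1$ is $\Phi\circ\phi^t\circ\Phi^{-1}$. Put $S_T=\sup_{t\leq T,\,x\in O}\|\dd\phi^t(x)w(x)\|$. The points $x$ and $\Phi^{-1}(x)$ are joined by a curve tangent to $w$, whose image under $\phi^t$ has length at most $CS_Th^{\beta+1}$. Since $\Phi$ is the identity outside $O_h$,
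\[
\|\phi_{f_1}^t(x)-\phi^t(x)\|\leq Ch^{\beta+1}\big(\mathbf 1\{\phi^t(x)\in O_h\}+S_T\mathbf 1\{x\in O_h\}\big),\qquad t\leq T .
\]
The laws $\mathbb P_0$ and $\mathbb P_1$ of the data under $f_0$ and $f_1$ therefore satisfy
\[
KL(\mathbb P_0,\mathbb P_1)\leq C\sigma^{-2}nm\,h^{2\beta+2}\big(h^d+S_T^2\,\mu(O_h)\big).
\]
By Le Cam's two-point method \citep[Chapter 2]{Tsybakov}, the risk is at least $ch^\beta$ whenever $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\leq1/2$.

For (iv), take $w=f_0$, so that $S_T$ is bounded, and $h=c(nm)^{-1/(2\beta+2+d)}$. For (iii), use the same $h$, either with the given field $w$, or with $w=e_2$ and $O$ disjoint from $\operatorname{supp}\mu$. For (ii), take $w=e_2$, use $S_T\leq Ce^{\omega T}$, and take $h=c(nme^{2\omega T})^{-1/(2\beta+2+d)}$.

For (i), take $w=e_2$ and condition on the $X_i$. Applying Pinsker's inequality when none of them lies in $O_h$ gives
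\[
\operatorname{TV}(\mathbb P_0,\mathbb P_1)\leq Cnh^d+C\sigma^{-1}\big(nm\,h^{2\beta+2+d}\big)^{1/2}.
\]
It remains to take $h=c\min(n^{-1/d},(nm)^{-1/(2\beta+2+d)})$.\qed\\\\
\textbf{Proof of Corollary \ref{crl:dichotomy}.} If $H$ is smooth, apply Theorem \ref{thm:lower}(iii) to a local smooth section of $H$ that is not parallel to $f_0$. For (i), we show that if $f_0$ is not rough, then $H$ is smooth.

The strong unstable leaves are uniformly smooth curves, which we parametrize by arclength. Along them, choose an orthonormal frame $(e_1,e_2)$ of $T\M\cap f_0^\perp$, where $e_1$ spans the projection of $E^u$. Then $H\cap f_0^\perp$ is spanned by $e_2+\tau e_1$, with $\tau$ bounded and continuous.

Let $F=\phi^\ell$ expand $E^u$ by a factor at least $4$. The map it induces on $T\M/\R f_0$ is triangular in these frames. Thus $\tau=a_1\cdot(\tau\circ F^{-1})+a_0$, where $a_0$ and $a_1$ have bounded derivatives of all orders along the leaves.

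Take any $k$ with $4^{-k}\|a_1\|_\infty\leq1/4$. Since $f_0$ is not rough, $\tau$ is $C^k$ on some compact unstable arc $I_0$. On the arcs $I_j=F^j(I_0)$, whose lengths are bounded below,
\[
\|\tau^{(k)}\|_{L^\infty(I_{j+1})}\leq\tfrac14\|\tau^{(k)}\|_{L^\infty(I_j)}+C\big(1+\|\tau\|_{C^{k-1}(I_j)}\big)\leq\tfrac12\|\tau^{(k)}\|_{L^\infty(I_j)}+C' .
\]
The last step is interpolation, using that $\tau$ is bounded. Hence $\tau$ is uniformly $C^k$ on all the arcs $\phi^t(I_0)$, $t\geq0$.

Points with a dense forward orbit form a dense set that is a union of weak stable leaves. One of them therefore lies in the interior of $I_0$. By continuity of the unstable leaves and the Arzel\`a--Ascoli theorem, $\tau$ is uniformly $C^{k-1}$ on every strong unstable leaf.

Since $k$ is arbitrarily large, $H$ is uniformly smooth along strong unstable leaves. It is also uniformly smooth along weak stable leaves, being their tangent bundle. A continuous function that is uniformly smooth along two transverse continuous foliations with uniformly smooth leaves is smooth \citep{Journe}. Thus $H$ is smooth.\qed

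\section{Proof of technical lemmas}\label{app:lemmas}
\textbf{Invariant cones.} We first restrict $f$ to a small $C^1$-neighborhood of $f_0$, on which (\ref{eq:dom}) holds with fixed constants. There is a structural $K\geq1$ such that, for integers $j\geq0$ and $v\in T_x\M$,
\begin{equation}\label{eq:linear}
\|\dd\phi^j v\|\leq K\left(\|B_x^j\pi v\|+e^{-\lambda j}\mm(B_x^j)\|v\|\right).
\end{equation}
To see this, put $v_l=\dd\phi^lv$ and $w_l=v_l-\pi v_l\in H$. Then $w_{l+1}=\dd\phi^1w_l+c_l$, where $c_l\in H$ and $\|c_l\|\leq C\|\pi v_{l+1}\|$. By (\ref{eq:dom}),
\[
\|\dd\phi^{j-l-1}c_l\|\leq Ce^{-\lambda(j-l)}\mm\big(B^{j-l-1}_{\phi^{l+1}(x)}\big)\|\pi v_{l+1}\|\leq Ce^{-\lambda(j-l)}\|\pi v_j\| .
\]
Summing over $l<j$ and applying (\ref{eq:dom}) to $w_0$ gives (\ref{eq:linear}).

Let $\mathcal C_x=\{v\in T_x\M:\|v\|\leq3K\|\pi v\|\}$. By (\ref{eq:dom}) and (\ref{eq:linear}), there is a structural integer $\ell$ such that, for all integers $j\geq\ell$ and all $v\in\mathcal C_x$,
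\begin{equation}\label{eq:cone}
\|\dd\phi^jv\|\leq2K\|\pi\,\dd\phi^jv\|,\qquad\|\dd\phi^jv\|\geq\max\big(4,\ 8K\|\dd\phi^j|_{H_x}\|\big)\|v\| .
\end{equation}
We set $F=\phi^\ell$.\\\\
\textbf{Proof of Lemma \ref{lmm:separation}.} Let $y(t)=\phi^t(x)$, let $z(t)$ be the trajectory of $f+u$ from $x$, and put $e=z-y$. Extend $f$ to $\R^D$ with comparable $C^1$ and $C^2$ norms. Let $\omega\geq1$ be a structural Lipschitz bound for this extension, and set $\kappa=\lambda/(8\omega)$.

\emph{Step 1: the error enters the cone.} Interpolation gives $\|u\|_{C^1}\leq C\delta^{1/2}$. Therefore
\[
e'=\dd f(y)e+u(y)+O\big(\|e\|^2+\delta^{1/2}\|e\|\big).
\]
Let $E(t)=\int_0^t\dd\phi^{t-s}(y(s))\,u(y(s))\,ds$ be the solution of the linearized equation. Gr\"onwall's lemma gives $\|e(t)\|\leq C\delta e^{\omega t}$, and then $\|e(t)-E(t)\|\leq C\delta^{3/2}e^{2\omega t}$. Take $j=\lfloor\ln(1/\delta)/(4\omega)\rfloor$. Then $\|e\|\leq C\delta^{3/4}$ on $[0,j]$, and $e(j)=E(j)+O(\delta)$.

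Put $\hat E(t)=E(t)+\xi_u(y(t))$. The definition of $\xi_u$ gives $\pi\hat E(t)=B_x^t\xi_u(x)$. It follows that
\[
b_l=\hat E(l+1)-\dd\phi^1\hat E(l)
\]
belongs to $H$. It also satisfies $\|b_l\|\leq C\delta$. Using (\ref{eq:dom}) twice, together with $\mm(B_x^j)\geq\mm(B^{j-l-1}_{y(l+1)})\,\mm(B_x^{l+1})$, we get $\|\dd\phi^{j-l-1}b_l\|\leq C\delta e^{-\lambda j}\mm(B_x^j)$. Since $\hat E(0)=\xi_u(x)$ and $e^{-\lambda j}\mm(B_x^j)\geq K_0^{-1}$,
\[
e(j)=\dd\phi^j\xi_u(x)+O\big(\delta j\,e^{-\lambda j}\mm(B_x^j)\big).
\]
Now $e^{-\lambda j}\leq C\delta^{2\kappa}$. The main term has norm at least $\mm(B_x^j)\delta^{1+\kappa}\geq c\,\delta^{1-\kappa}$, so the relative error is $O(\delta^\kappa\ln(1/\delta))$. As $\xi_u(x)\in\mathcal C_x$, (\ref{eq:cone}) shows that for small $\delta$ the following holds at $t=j$:
\begin{equation}\label{eq:incone}
\|e(t)\|\leq3K\|\pi_{y(t)}e(t)\|,\qquad\|e(t)\|\geq\delta^{1-\kappa/2}.
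\end{equation}

\emph{Step 2: the error grows.} Let $c_1$ be a small constant. Suppose that (\ref{eq:incone}) holds at a time $t$ with $\|e(t)\|\leq c_1$. The projection $\bar e$ of $e(t)$ on $T_{y(t)}\M$ lies in $\mathcal C$, and it differs from $e(t)$ by $O(\|e(t)\|^2)$. Moreover
\[
e(t+\ell)=\dd F\,\bar e+O\big(\|e(t)\|^2+\delta\big).
\]
The relative error is $O(c_1+\delta^{\kappa/2})$. By (\ref{eq:cone}), property (\ref{eq:incone}) holds at $t+\ell$, and $\|e(t+\ell)\|\geq2\|e(t)\|$. Iterating, we reach a time $t_*\leq C\ln(1/\delta)$ with
\[
\|\pi e(t_*)\|\geq\frac{c_1}{3K},\qquad\sup_{t\leq t_*}\|e(t)\|\leq Cc_1,
\]
where $C$ does not depend on $c_1$.

\emph{Step 3: a change of speed cannot hide the error.} By (\ref{eq:decomp}), $\phi_g^t(x)=z(s(t))$ for a continuous function $s$ with $s(0)=0$. Let $\eta_0=c_1/(6K)$, and suppose that $\|z(s(t))-y(t)\|\leq\eta_0$ on $[0,t_*]$. Then $\|z(s(t))-z(t)\|\leq Cc_1$ on this interval.

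The curve $z$ has speed bounded below and bounded acceleration. Hence $\|z(s)-z(t)\|\geq c|s-t|$ whenever $|s-t|$ is below a fixed constant. For small $c_1$, continuity of $s$ gives $|s(t)-t|\leq Cc_1$ on $[0,t_*]$. Therefore
\[
z(s(t_*))-y(t_*)=e(t_*)+(s(t_*)-t_*)f(y(t_*))+O(c_1^2+\delta).
\]
Apply $\pi$, which annihilates $f$. The left side has norm at least $c_1/(3K)-O(c_1^2+\delta)$. This exceeds $\eta_0$ if $c_1$, and then $\delta_0$, are small enough. This contradiction proves the lemma.\qed\\\\
\textbf{Transport along discs.} Let $\Pi_x$ be the orthogonal projection onto $T_x\M\cap f(x)^\perp$. The matrix $P_x=\Pi_{F(x)}\dd F(x)\Pi_x$ acts invertibly on transversal vectors, and $\pi P=B^\ell\pi$ because $f\in H$. Let $\Gamma\geq2$ be a structural bound for the norms of $\dd F$, of $P$, and of the inverse of $P$ on transversal vectors.

We now fix $k\geq3$ so large that $4^k>\Gamma^2$ and that $f_0$ satisfies the definition of roughness with $k-1$ derivatives. The set $\U$ will be a small $C^{k+1}$-ball around $f_0$.

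A manifold $W$ is \emph{admissible of generation $j$} if $W=F^j(W_0)$, where $W_0$ is a $p$-dimensional disc that is flat in one of the charts and tangent to the cones $\mathcal C$. By (\ref{eq:cone}), $W$ is tangent to the cones as well. We write $W(y,r)$ for a closed intrinsic ball, always understood not to reach the boundary of $W$. Derivatives at $y\in W$ are computed by writing $W$ as a graph over $T_yW$.

Let $G^j=F^{-j}:F^j(W)\to W$. A transversal field $v$ on $W$ is transported to the field
\[
v_j=M_j\cdot(v\circ G^j)\ \text{ on }F^j(W),\qquad M_j=(P\circ G^1)(P\circ G^2)\cdots(P\circ G^j).
\]
At corresponding points,
\begin{equation}\label{eq:transport}
\|v_j\|\geq\Gamma^{-j}\|v\|,\qquad\|\pi v\|\geq\Gamma^{-j}\|\pi v_j\| .
\end{equation}
The next lemma collects the usual graph transform estimates.

\begin{lmm}\label{lmm:discs}
The following bounds hold uniformly over admissible $W$ and $j\geq0$. Those on derivatives of order at most $k$ are structural.
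\begin{enumerate}
\item[(a)] The graphs describing $W$ have bounded derivatives up to order $\beta$.
\item[(b)] The map $G^j$ is $4^{-j}$-Lipschitz, and its derivatives of orders $1,\dots,\beta$ are $O(4^{-j})$. Its Jacobian varies by a bounded factor on any ball of radius at most one.
\item[(c)] The derivatives of $M_j$ of orders $0,\dots,\beta-1$ are $O(\Gamma^j)$.
\end{enumerate}
\end{lmm}

\begin{proof}
Extend $F$ to a neighborhood of $\M$ so that $\dd F$ vanishes on vectors normal to $\M$. Let $\varkappa_i(y)$ be the norm of the $i$-th derivative of the graph at $y$, for $i\geq2$. We have $T_y\M=T_yW\oplus H_y$, and the projection on $H_y$ has norm at most $4K$. Hence $\dd F$ induces a map of norm at most $4K\|\dd F|_{H_y}\|$ between the normal spaces of $W$ and $F(W)$.

Differentiate $i$ times the identity saying that $F$ maps one graph into the next. By (\ref{eq:cone}),
\[
\varkappa_i(F(y))\leq\frac{4K\|\dd F|_{H_y}\|}{\mm(\dd F|_{T_yW})^i}\varkappa_i(y)+C_i\leq\tfrac12\varkappa_i(y)+C_i,
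\]
where $C_i$ depends only on $\|F\|_{C^i}$ and on bounds for $\varkappa_2,\dots,\varkappa_{i-1}$. Induction on $i$ gives (a).

Thus $G^j$ is a composition of $j$ maps that have bounded derivatives and are $1/4$-Lipschitz. Let $a_{i,j}$ be the supremum of its $i$-th derivative. If the lower orders are $O(4^{-j})$, the chain rule gives $a_{i,j+1}\leq a_{i,j}/4+C16^{-j}$ for $i\geq2$. Hence $a_{i,j}=O(4^{-j})$. The logarithm of the Jacobian is a sum of $j$ terms whose Lipschitz constants decrease geometrically. This proves (b).

For (c), apply the Leibniz rule. Each undifferentiated factor has norm at most $\Gamma$. The derivatives of $P\circ G^l$ are $O(4^{-l})$, which is summable in $l$.
\end{proof}

By (a), there is a structural $\rho\leq1/2$ such that balls of radius at most $2\rho$ are uniformly close to Euclidean balls in graph coordinates. The usual interpolation inequalities and volume estimates therefore hold uniformly on them.

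We next make roughness quantitative. The argument rests on an inequality of the type introduced by \cite{LasotaYorke}.

\begin{lmm}\label{lmm:rough}
If $\U$ is small enough, there are structural $A_0,r_0>0$ with the following property. Let $W$ be admissible, let $r\leq r_0$, and let $v$ be a transversal field on $W(y,r)$ with $\|v\|_{C^k}\leq r^{-1}\|v(y)\|$. Then $\|\pi v\|\geq r^{A_0}\|v(y)\|$ on some ball of radius $r^{A_0}$ contained in $W(y,r)$.
\end{lmm}

\begin{proof}
All constants in this proof are structural, and we may assume $v(y)\neq0$. For a field $w$ on a ball $\Delta$ of radius $\rho$, let $S(w)$ be the maximum of $\|w\|$ on the concentric ball $\Delta/2$ of radius $\rho/2$. Let $R(w)=\|w\|_{C^k(\Delta)}/S(w)$.

\emph{Step 1: reaching unit size.} Take the least $j$ with $4^jr\geq\rho$, and restrict $v_j$ to the ball of radius $\rho$ around $F^j(y)$. By Lemma \ref{lmm:discs} and (\ref{eq:transport}), $R(v_j)\leq C\Gamma^{2j}/r\leq r^{-C}$.

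\emph{Step 2: reducing the ratio.} Given $(\Delta,w)$, choose $z\in\Delta/2$ with $\|w(z)\|=S(w)$. Let $\Delta'$ be the ball of radius $\rho$ around $F^l(z)$, for an integer $l\geq1$ chosen below. Let $w'$ be the restriction of $w_l$ to $\Delta'$. Then $S(w')\geq\Gamma^{-l}S(w)$. The set $G^l(\Delta')$ lies within distance $\rho4^{-l}$ of $z$, and hence inside $\Delta$.

Split $w$ into its Taylor polynomial of degree $k-1$ at $z$ and a remainder. On $G^l(\Delta')$, the $i$-th derivative of the remainder is $O(4^{-l(k-i)}\|w\|_{C^k(\Delta)})$. In the chain rule, it is multiplied by $i$ derivatives of $G^l$, each of which is $O(4^{-l})$. With Lemma \ref{lmm:discs}(c), this gives
\[
\|w'\|_{C^k(\Delta')}\leq C\Gamma^l\left(4^{-kl}\|w\|_{C^k(\Delta)}+\|w\|_{C^{k-1}(\Delta/2)}\right),
\]
with $C$ independent of $l$. By interpolation on $\Delta/2$, the last norm is at most $4^{-kl}\|w\|_{C^k(\Delta)}+C_lS(w)$. Hence
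\[
R(w')\leq2C\,(\Gamma^24^{-k})^l\,R(w)+C_l' .
\]
Fix $l$ so that the coefficient of $R(w)$ is at most $1/2$. After $O(\ln(1/r))$ repetitions, the ratio falls below the constant $R_*=2C_l'+1$, and it stays below afterwards.

\emph{Step 3: compactness.} We claim that, for $\U$ small, there are $\eta>0$ and $j_0$ with the following property. If $\Delta$ lies in an admissible manifold of generation at least $j_0$, and $w$ is transversal with $R(w)\leq R_*$, then $\|\pi w\|\geq\eta S(w)$ on some ball of radius $\eta$ in $\Delta$.

Otherwise there is a sequence of counterexamples with $f\to f_0$ in $C^{k+1}$, $\eta\to0$, $j_0\to\infty$ and $S(w)=1$. By the Arzel\`a--Ascoli theorem, a subsequence of the discs and fields converges in $C^{k-1}$. By continuity of $H$, the limit field satisfies $\pi w=0$ everywhere. It is orthogonal to $f_0$, and nonzero on some subdisc.

For every $j$, the limit disc lies in $F^j(\M)$ and is tangent to $\dd F^j(\mathcal C)$, where $F$ and $\mathcal C$ now refer to $f_0$. By domination, these cones shrink to $E^u$. The limit is therefore an unstable disc of $f_0$, which contradicts roughness.

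\emph{Step 4: returning to $W$.} Repeat Step 2 until Step 3 applies. In total we have applied $F$ a number $J=O(\ln(1/r))$ of times, and $S(v_J)\geq\Gamma^{-J}\|v(y)\|$ on the final ball. By (\ref{eq:transport}), $\|\pi v\|\geq\eta\Gamma^{-2J}\|v(y)\|$ on the preimage of a ball of radius $\eta$. This preimage lies in $W(y,r)$ and contains a ball of radius $\eta\Gamma^{-J}$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lmm:volume}.} Applied directly on the cell, Lemma \ref{lmm:rough} would give a set of relative volume $h^C$ only. We first stretch the cell into many discs of unit size. On each of them, the high smoothness lets us apply that lemma at the much larger scale $h^{O(1/\beta)}$. Below, $h$ is small in terms of $\beta$ and $L'$, and $A_1,A_2$ are structural.

\emph{Step 1: stretching the cell.} Since $u_Q\geq h^\beta$, interpolation gives $\|\nabla^iu\|\leq Ch^{-i}u_Q$ on $Q$ for $i\leq\beta$. Divide $u$ by $u_Q$. Then $\|u\|\geq1/2$ on a ball of radius $ch$ in $Q$, at distance at least $ch$ from the boundary of $Q$. Inside it, take a cylinder of volume at least $ch^d$, made of parallel flat $p$-discs of radius $ch$. We choose them parallel to the range of $\pi$ at the center. By continuity of $H$, they are tangent to the cones.

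Let $W_0$ be one of these discs. Put $j=\log_2(1/h)$, $W=F^j(W_0)$ and $A_1=\log_2\Gamma$. Let $v=u_j$ be the transported field. Since $4^{-j}=h^2$, Lemma \ref{lmm:discs} and (\ref{eq:transport}) give
\begin{equation}\label{eq:crude}
\|v\|_{C^{\beta-1}(W)}\leq Ch^{-A_1},\qquad\inf_W\|v\|\geq h^{A_1}/2 .
\end{equation}
Points of $F^j(W_0/2)$ are at distance at least $c/h>2\rho$ from the boundary of $W$.

\emph{Step 2: a large good set in each unit ball.} Let $y\in F^j(W_0/2)$. As in the reparametrization argument of \cite{Brody}, choose $z\in W(y,\rho)$ maximizing
\[
\|v(z)\|\,\big(\rho-\operatorname{dist}(z,y)\big)^\beta,
\]
and put $r_1=\rho-\operatorname{dist}(z,y)$. Comparing with $y$ and using (\ref{eq:crude}), we get $r_1\geq ch^{2A_1/\beta}$. By maximality, $\|v\|\leq2^\beta\|v(z)\|$ on $W(z,r_1/2)$.

Let $r_2=h^{3A_1/\beta}$, so that $r_2\leq r_1/2$. Since $\beta>3$, (\ref{eq:crude}) also gives $r_2^{\beta-1}\|v\|_{C^{\beta-1}}\leq\|v(z)\|$. Interpolation on $W(z,r_2)$ now yields
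\[
\|v\|_{C^k(W(z,r_2))}\leq Cr_2^{-k}\|v(z)\|\leq r_2^{-k-1}\|v(z)\| .
\]
Lemma \ref{lmm:rough} applies at $z$ with $r=r_2^{k+1}$. Thus $W(y,\rho)$ contains a ball of radius $r^{A_0}$ on which $\|\pi v\|\geq r^{A_0}h^{A_1}/2$. By (\ref{eq:transport}), $\|\pi u\|\geq r^{A_0}h^{2A_1}/2$ on its preimage in $W_0$.

Take a maximal disjoint family of balls $W(y,\rho)$ with centers in $F^j(W_0/2)$. The doubled balls cover $F^j(W_0/2)$. On each of them, the Jacobian of $G^j$ varies by a bounded factor. The preimages just found therefore occupy a fraction at least $cr^{pA_0}$ of $W_0$. Recall that $r=h^{3A_1(k+1)/\beta}$. By Fubini's theorem, the cylinder contains a set $Z$ with
\[
\vol Z\geq h^{d+A_2/\beta},\qquad\|\pi u\|\geq h^{A_2}\ \text{ on }Z .
\]

\emph{Step 3: from $\pi u$ to $\xi_u$.} Let $x\in Z$ and $t_0=h^{A_2+2}$. For $t\leq t_0$, the point $\phi^t(x)$ stays in $Q$. The function $\Xi(t)=(B_x^t)^{-1}\xi_u(\phi^t(x))$ satisfies
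\[
\Xi'(t)=-\pi_x\big(\dd\phi^t(x)\big)^{-1}u(\phi^t(x))=-\pi u(x)+O(t_0/h).
\]
Hence $\|\Xi(t)-\Xi(t')\|\geq\frac12h^{A_2}|t-t'|$ on $[0,t_0]$. The set of times at which $\|\Xi\|<h^{A_2}t_0/8$ therefore has diameter at most $t_0/2$. For the remaining times, $\|\xi_u(\phi^t(x))\|\geq ch^{2A_2+2}$.

By Fubini's theorem, there is one time $t\leq t_0$ at which this holds for at least half of the points of $Z$. The Jacobian of $\phi^t$ is close to one, so the image of this half has volume at least $\frac14h^{d+A_2/\beta}$. The lemma follows with any integer $A\geq2A_2+3$.\qed

\end{document}
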